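# Self-Triggered EqWD: Gain Thresholds for Decay Bursts under Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium-Driven Weight Decay (EqWD) raises its decay coefficient when the gradient-to-weight ratio departs from a moving mean. The extra decay also moves that ratio. We ask whether the controller can keep triggering itself, and answer for gradient descent without momentum under explicit step-size restrictions. We first obtain an exact local stability threshold $K_-$ for the loop gain $K$, for smooth losses in any dimension. On rank-deficient least squares with generic targets, we then identify an explicit window $K_-<K<K_+$. Below or above it, every trajectory converges. Inside it, every sufficiently small initialization with a nonzero null-space component fails to converge. The decay bursts forever, at times that grow with an explicit geometric ratio. On full-rank problems with generic targets and bounded, independent, nondegenerate gradient noise of size $\sigma$, the mean extra decay is $\Theta(\sigma)$ below $K_-$ and $\Theta(1/\log(1/\sigma))$ above it, although every noiseless trajectory converges.

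## 1 Introduction

An adaptive regularizer changes the trajectory that it measures. EqWD (Anonymous, 2027) measures the ratio $\|g\|/\|w\|$ and adds a surcharge to the decay coefficient whenever this ratio leaves its recent level. At a stationary point with decay $\lambda$, however, $g=-\lambda w$. The ratio then equals the decay coefficient, so near a minimizer the controller observes a delayed copy of its own output.

This raises a question about the origin of the modulation. *Can the surcharge sustain itself after the disturbances that it should detect have faded?* The EqWD paper shows that the surcharge vanishes exactly when the ratio increments do. That criterion does not settle the question, because the surcharge produces ratio increments.

The answer depends on the absolute value in the controller. When the ratio is above its mean, extra decay pushes it further up. When it is below, extra decay slows its descent. A small rise can therefore grow into a burst, which is followed by a long relaxation. Whether another burst occurs depends on a race between this relaxation and the remaining disturbance.

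Our contributions, all for gradient descent with restricted step size, are:

1. **An exact local threshold.** The maximum of one rational function on the real axis separates stability from instability in any dimension (Theorem 1).
2. **A window of nonconvergence.** On generic rank-deficient least squares from small initialization, raising the gain can destroy convergence and then restore it. We determine both boundaries and the spacing of the bursts (Theorem 2).
3. **A logarithmic response to noise.** On generic full-rank problems above the threshold, the mean surcharge decreases only logarithmically with the level of bounded, nondegenerate noise (Theorem 3).

## 2 Background

We study one tensor, a constant learning rate $\eta>0$, and gradients $g_t=\nabla f(w_t)$. EqWD computes

$$
\begin{aligned}
r_t&=\frac{\|g_t\|}{\|w_t\|+\varepsilon},&\mu_t&=a\mu_{t-1}+(1-a)r_t,\qquad e_t=r_t-\mu_t,\\
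v_t&=bv_{t-1}+(1-b)e_t^2,&\delta_t&=\frac{\beta\lambda_0|e_t|}{\max(\sqrt{v_t},s)+\varepsilon},\\
\lambda_t&=\lambda_0+\delta_t,&w_{t+1}&=(1-\eta\lambda_t)w_t-\eta g_t .
\end{aligned}\tag{1}
$$

Here $0<a<1$, $0\le b<1$, and $\lambda_0,\beta,s,\varepsilon>0$. The standard initialization is $\mu_{-1}=r_0$ and $v_{-1}=0$. We write $S_T=\sum_{t<T}\delta_t$ for the accumulated surcharge.

Anonymous (2027) proves the bound $\lambda_t\le\Lambda:=\lambda_0(1+\beta/\sqrt{1-b})$ and the first of the identities

$$
e_{t+1}=a(e_t+r_{t+1}-r_t),\qquad \mu_t-\mu_{t-1}=\tfrac{1-a}{a}e_t. \tag{2}
$$

Both identities follow directly from (1). The floor is *active* when $v_t\le s^2$. In that case $\delta_t=K|e_t|$, with *loop gain*

$$K=\frac{\beta\lambda_0}{s+\varepsilon}.$$

## 3 Related Work

**Adaptive weight decay.** The closest result is Proposition 3 of Anonymous (2027). It gives a sufficient condition for local stability on a scalar quadratic and leaves necessity open. Ghiasi et al. (2023) make decay proportional to the ratio and examine convergence on a simple regression example. Xie et al. (2023) show that decay which is not coupled to the learning-rate schedule can prevent convergence. Our examples have constant hyperparameters.

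**Optimizer dynamics.** Loh et al. (2026) determine the exact stability threshold of RMSProp on positive-definite quadratics and find period-two orbits above it. Their threshold also involves a numerical stabilizer. In our full-rank setting, EqWD loses stability while its fixed point still attracts every trajectory.

**Nonsmooth and excitable systems.** Simpson (2016) shows that fixed points of continuous piecewise-smooth maps can attract while being unstable, and studies them through homogeneous approximations. We use that reduction. Bainier et al. (2026) identify positive feedback through a high-pass filter as a source of excitability. They derive a firing threshold for a static, increasing, convex activation. Our loop has a nonmonotone activation and arbitrarily many dynamic modes. Geometric return times and logarithmic noise scaling are known near attracting heteroclinic cycles (May & Leonard, 1975; Stone & Holmes, 1990). We also use Chetaev's method of proving instability with an increasing function.

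## 4 The EqWD Feedback Loop

Let $f$ be $C^2$ near a point $w_*\ne0$ with $\nabla f(w_*)=-\lambda_0w_*$. Put $R=\|w_*\|$ and $r_*=\lambda_0R/(R+\varepsilon)$. Then $(w,\mu,v)=(w_*,r_*,0)$ is a fixed point of (1).

Choose an orthonormal eigenbasis of $\nabla^2f(w_*)$, with eigenvalues $h_i$ and coordinates $w_{*i}\ge0$. Define

$$
p_i=\eta(h_i+\lambda_0),\quad k_i=1-p_i,\quad \gamma_i=\frac{(h_i+r_*)w_{*i}}{R(R+\varepsilon)},\quad \pi_i=\eta\gamma_iw_{*i},\quad \Pi=\sum_i\pi_i. \tag{3}
$$

The gradient of the ratio at $w_*$ is $-\gamma$. We assume $h_i>-r_*$ and $p_i<1$. Up to $\varepsilon$, the first condition says that $w_*$ is a nondegenerate local minimizer of $f+\lambda_0\|w\|^2/2$.

The transfer function from surcharge to residual and the lower critical gain are

$$
G(z)=\frac{a(z-1)}{z-a}\sum_i\frac{\pi_i}{z-k_i},\qquad K_-=\frac1{\max_{z>1}G(z)}. \tag{4}
$$

For $K>K_-$, let $z_+>1$ be the largest solution of $KG(z)=1$. It is the growth rate of a burst.

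**Assumption LS.** The loss is $f(w)=\frac12w^\top Hw-y^\top w$ with $H\succeq0$. The vector $y\neq0$ lies in the range of $H$ and has a nonzero projection on each eigenspace with positive eigenvalue. The step size satisfies

$$
\max\{K,1\}\,\eta(\|H\|+2\Lambda)\le\tfrac13. \tag{5}
$$

Under LS, we restrict $i$ to the positive eigenvalues and choose the basis so that every $y_i>0$. Let $\omega_t$ be the squared norm of the component of $w_t$ in $\ker H$. Base decay shrinks it by the factor $\theta=(1-\eta\lambda_0)^2$.

Put $\bar k=\max\{a,\max_ik_i\}$. On $(\bar k,1)$, the function $G$ increases strictly from $-\infty$ to $0$. The equation $KG(z)=-1$ therefore has one solution $z_-$ there, which is the relaxation rate. Set

$$
K_+=-1/G(\theta)\ \text{ if }\theta>\bar k,\qquad K_+=0\ \text{ otherwise}. \tag{6}
$$

Then $K<K_+$ is equivalent to $z_-<\theta$, and $K>K_+$ is equivalent to $z_->\theta$.

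## 5 Theoretical Analysis

The first result needs only the local assumptions of §4.

**Theorem 1 (Local threshold).** *If $K<K_-$ and $K\Pi\le1$, the fixed point is locally exponentially stable. If $K>K_-$, it is unstable, even among standard initializations. The condition $K\Pi\le1$ follows from $K<K_-$ whenever*

$$\sqrt{\max_ip_i}+\sqrt{1-a}\le\sqrt a.$$

*Proof sketch.* In the piecewise-linear approximation, a trajectory either tends to zero or eventually keeps a positive residual. In the second case, failure to decay requires a real solution $z\ge1$ of $KG(z)=1$. Appendices A.1–A.2 contain the proof.

For $a=0.99$, the threshold is exact whenever all $p_i\le0.8$. In one dimension, $K<K_-$ reads

$$aK\Pi<\big(\sqrt{1-a}+\sqrt{p_1}\big)^2,$$

whereas the earlier sufficient condition is $aK\Pi<(1-a)/2$.

The theorem also gives a rule that does not involve the loss. Equation (3) implies $\sum_i\pi_i/p_i\le1$, hence $\Pi<1$ and $K_->1/a$. Choosing $s\ge\beta\lambda_0$ therefore stabilizes every fixed point covered by §4. No larger gain is safe uniformly over the parameters, since the scalar threshold tends to one as $a\to1$ and $\varepsilon\to0$.

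**Theorem 2 (Window of nonconvergence).** *Assume LS.*

*(a) Every trajectory satisfies $S_T=O(\log T)$.*

*(b) If $K<K_-$, or $K>K_+$, or $\omega_0=0$, then $S_\infty<\infty$ and $w_t\to w_*$.*

*(c) Let $K_-<K<K_+$ and $\omega_0>0$. If $\|w_0\|$ is sufficiently small, then $w_t$ does not converge and $S_T=\Theta(\log T)$. There are times $t_1<t_2<\cdots$ and constants $c,C>0$ and $\zeta\in(0,1)$ such that*

$$
\delta_{t_j}\ge c,\qquad \delta_t\le C\zeta^{\min_j|t-t_j|},\qquad 
\frac{t_{j+1}}{t_j}\to\frac{1-\log\theta/\log z_+}{1-\log\theta/\log z_-}>1. \tag{7}
$$

*The same conclusions hold for any $w_0$ with $\omega_0>0$, unless $e_t>0$ for all large $t$.*

*Proof sketch.* The shrinking null component raises the ratio by about $\theta^t$ per step. The relaxation from a burst masks this rise forever if $z_->\theta$. If $z_-<\theta$, the residual eventually turns positive, and every late crossing of this kind grows into another burst. The two phase lengths give (7). Appendices A.3–A.5 contain the proof.

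The disturbance in (c) vanishes exponentially, but the burst heights stay bounded away from zero. Persistent noise can play the same role when $H$ has no null space.

**Theorem 3 (Small-noise response).** *Assume LS and $H\succ0$. Use $g_t=\nabla f(w_t)+\sigma\xi_t$ in (1), where the $\xi_t$ are i.i.d., bounded, and have nonsingular covariance. For $K\ne K_-$ there are $c,C>0$ such that, for all sufficiently small $\sigma>0$ and every $w_0$, almost surely*

$$
c\,\varphi(\sigma)\le\liminf_{T\to\infty}\frac{S_T}T\le\limsup_{T\to\infty}\frac{S_T}T\le C\varphi(\sigma),
\qquad
\varphi(\sigma)=\begin{cases}\sigma,&K<K_-,\\ 1/\log(1/\sigma),&K>K_-.\end{cases}
$$

*Proof sketch.* A noiseless excursion has bounded total surcharge. Above the threshold, travel between the noise scale and a burst takes order $\log(1/\sigma)$ steps. A fixed finite pattern of noise values starts the next burst. Appendix A.6 contains the proof.

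## 6 Worked Example

Take $f(w)=0.005(w_1-1)^2$ on $\mathbb R^2$ and $\eta=0.1$. Use the CIFAR/ResNet-20 controller of Anonymous (2027):

$$(\lambda_0,\beta,a,b,s,\varepsilon)=(5\cdot10^{-4},\,5,\,0.99,\,0.8,\,10^{-4},\,10^{-8}).$$

Evaluating the formulas gives the following values.

| Quantity | Approximate value |
|---|---|
| Loop gain $K$ | 25 |
| Lower threshold $K_-$ | 16.9 |
| Upper threshold $K_+$ | 90.5 |
| Largest gain allowed by (5), varying $s$ | 150 |
| Limit of $t_{j+1}/t_j$ | 1.55 |

Every sufficiently small initialization with a nonzero second coordinate fails to converge. Doubling $s$ restores convergence from every initialization. So does dividing $s$ by five.

## 7 Discussion

The floor $s$ sets the feedback gain near a minimizer, so it can decide convergence. Exposure matching does not reveal the bursts of Theorem 2, because their mean surcharge tends to zero.

The results cover one tensor and plain gradient descent. They make no claim about the momentum and AdamW experiments in the EqWD paper. We do not classify the boundary gains, or the larger initializations whose residual may stay positive forever. Theorem 3 is asymptotic, and its constants depend on the loss, the hyperparameters, and the noise law.

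## 8 Conclusion

Under small-step gradient descent, EqWD can keep triggering itself on a noiseless convex quadratic. One rational function determines when its fixed point loses stability, when the bursts recur, and how they are spaced. On generic full-rank problems, the same threshold separates a linear response to small noise from a logarithmic one.

## References

Anonymous. EqWD: Bounded weight decay from standardized ratio deviations. Under review at ICLR, 2027.

G. Bainier, A. Fyon, C. Fernandez Lorden, and A. Franci. Excitability of high-frequency positive feedback. arXiv:2611.06822, 2026.

A. Ghiasi, A. Shafahi, and R. Ardekani. Improving robustness with adaptive weight decay. In *NeurIPS*, 2023.

K. Loh, J. D. Mireles James, M. Tao, and Z. Xu. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.

R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.*, 29, 1975.

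D. J. W. Simpson. The stability of fixed points on switching manifolds of piecewise-smooth continuous maps. arXiv:1612.02932, 2016.

E. Stone and P. Holmes. Random perturbations of heteroclinic attractors. *SIAM J. Appl. Math.*, 50, 1990.

Z. Xie, Z. Xu, J. Zhang, I. Sato, and M. Sugiyama. On the overlooked pitfalls of weight decay and how to mitigate them: A gradient-norm perspective. In *NeurIPS*, 2023.

## A Proofs of the Guarantees

Positive constants $c,C$ may change between occurrences, and $\asymp$ means comparison in both directions. Vector and matrix inequalities are entrywise. A prime on a state variable denotes its next value.

### A.1 Piecewise-linear dynamics

The state is $(w_t,\mu_{t-1},v_{t-1})$. Use coordinates $X=(x,e)$ for its first two entries, where $x_t=w_*-w_t$ and $e_t=a(r_t-\mu_{t-1})$. An active floor stays active while $|e_t|\le s$. In that regime, (1) and (2) give $X'=F(X)+o(|X|)$, where

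$$
F(X)=AX+K|e|B,\quad A(x,e)=\Big((k_ix_i)_i,\ ae-a\sum_i\gamma_ip_ix_i\Big),\quad B=(\eta w_*,a\Pi). \tag{8}
$$

The map $F$ is Lipschitz and positively homogeneous. The eigenvalues of $A$ lie in $(0,1)$, and we choose a norm $|\cdot|$ in which $A$ is a contraction. Substitution gives $e((zI-A)^{-1}B)=G(z)$. The linearization of $\mu_{t-1}-r_*$ is $m=\gamma\cdot x-e/a$. Under $F$, it increases by $(1-a)e/a$.

For $e\ge0$, the map $F$ agrees with a matrix $A_+$ whose characteristic polynomial is

$$\prod_i(z-k_i)\,\Big[z-a-Ka(z-1)\sum_i\frac{\pi_i}{z-k_i}\Big].$$

A real $z\ge1$ is thus an eigenvalue exactly when $KG(z)=1$.

If $K>K_-$, then $G(1)=G(\infty)=0$ gives at least two such eigenvalues. Suppose the bracket has $d$ poles, so that it has $d+1$ zeros. Its residues are positive, so $d-1$ zeros lie between consecutive poles. Hence there are exactly two eigenvalues $1<z_1<z_+$, and all others lie in $(0,1)$. Also $KG>1$ on $(z_1,z_+)$. The dominant eigenvector $U=K(z_+I-A)^{-1}B$ has $e(U)=1$.

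**Lemma 1.** *Let $K\Pi\le1$. Every orbit of $F$ tends to zero or eventually has $e_t>0$. If $K<K_-$, every orbit tends to zero. If $K>K_-$, an orbit of the second type satisfies $z_+^{-t}X_t\to\alpha U$ for some $\alpha\ge0$.*

*Proof.* If $e_t\to0$, then $X_t\to0$. Coordinates with $w_{*i}=0$ decay and do not affect $e$. For the others, $k_i^{-t}x_{i,t}$ increases by a positive constant times $k_i^{-t}|e_t|$. If one of them stays negative, then $\sum k_i^{-t}|e_t|<\infty$, so $e_t\to0$.

Otherwise they all become and remain nonnegative. From then on, $e\le0$ implies

$$e'=-a(1-K\Pi)|e|-a\sum_i\gamma_ip_ix_i\le0.$$

Once this occurs, $m$ is nonnegative and nonincreasing, so again $e_t\to0$. This proves the dichotomy.

An orbit with $e_t>0$ follows $A_+$, so the generating function of $e_t$ is rational. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence, when that radius is finite. A radius at most one would give a real eigenvalue $z\ge1$. For $K<K_-$ there is none, and $e_t\to0$. For $K>K_-$, dominance of $z_+$ gives the stated limit, and $e_t>0$ gives $\alpha\ge0$. □

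**Lemma 2.** *If $z>0$ and $z^{-t}F^t(X)\to0$ for all $X$, then some $N$ satisfies $|F^N(X)|\le\frac14z^N|X|$ for all $X$.*

*Proof.* This is the usual homogeneity argument. Each unit vector has a neighborhood on which some iterate of $F/z$ has norm below $1/2$. Finitely many neighborhoods cover the unit sphere. Concatenating these iterates gives uniform geometric decay. □

### A.2 Escape function and local threshold

For $z>1$, define the linear functional $\chi_z(X)=\sum_{j\ge0}z^{-j}e(A^jX)$. It satisfies $\chi_z(AX)=z(\chi_z(X)-e)$ and $\chi_z(B)=zG(z)$. Therefore

$$
\chi_z(FX)=z\chi_z(X)+z\big(KG(z)|e|-e\big). \tag{9}
$$

Summing the series gives

$$
\chi_z(X)=\frac z{z-a}\Big(e-a\sum_i\frac{\gamma_ip_ix_i}{z-k_i}\Big)
=\frac{az}{z-a}\Big(\sum_i\frac{(z-1)\gamma_ix_i}{z-k_i}-m\Big). \tag{10}
$$

Let $K>K_-$ and $z_1<z<z_+$. Put $V=\chi_z-\kappa|\cdot|$, where $0<\kappa K|B|\le z(KG(z)-1)$. Since $|FX|\le|X|+K|B||e|$, equation (9) gives

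$$V(FX)\ge zV(X)+(z-1)\kappa|X|.$$

The last term absorbs the nonlinear error. Hence there is $\rho>0$ such that the true dynamics satisfy

$$
V(X')\ge zV(X)+c|X|\qquad\text{if the floor is active and }|X|\le\rho. \tag{11}
$$

We take $\rho$ small enough that $|X|\le\rho$ implies $|e|\le s/2$.

*Proof of Theorem 1.* Below the threshold, Lemmas 1 and 2 give $|F^NX|\le|X|/4$. Near the fixed point, $N$ true steps therefore halve $|X|$. The floor stays active, and the recursion for $v_t$ gives its geometric decay.

Above the threshold, initialize at $w_0=(1+\alpha)w_*$ with $\alpha>0$ arbitrarily small. Then $X_0=(-\alpha w_*,0)$. By (10), $V(X_0)>0$ for a sufficiently small $\kappa$ independent of $\alpha$. By (11), the trajectory leaves the ball of radius $\rho$.

Finally, write $p=\max_ip_i$. Then

$$
\frac1{K_-}\ge\max_{u>0}\frac{a\Pi u}{(u+1-a)(u+p)}=\frac{a\Pi}{(\sqrt{1-a}+\sqrt p)^2},
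$$

which proves the last assertion. □

### A.3 An invariant region for least squares

Assume LS. From now on, $w$ and $x$ denote components in the range of $H$, and $X=(x,e,\omega)$. Let $\Omega$ be the compact set of states satisfying

$$
\frac{y_i}{h_i+2\Lambda}\le w_i\le w_{*i},\qquad 0\le\omega\le1,\qquad 0\le\mu\le3\Lambda,\qquad 0\le v\le9\Lambda^2.
$$

Each step moves $w_i$ toward $y_i/(h_i+\lambda_t)$ without overshooting. On $\Omega$ we have $0<y_i-h_iw_i\le2\Lambda w_i$, so $r\le2\Lambda$. Thus $\Omega$ is invariant. The step map and the surcharge are Lipschitz on $\Omega$. Constants in estimates on $\Omega$ do not depend on the trajectory.

On this region, the ratio

$$r=\frac{\|y-Hw\|}{\sqrt{\|w\|^2+\omega}+\varepsilon}$$

is smooth, with strictly negative derivatives in each $w_i$ and in $\omega$. The mean value theorem and (2) give the exact recursion

$$
x_i'=k_ix_i+\eta w_i\delta,\qquad
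e'=a\Big(e+\Pi_t\delta-\sum_i\gamma_{it}p_ix_i+\nu_t\omega\Big),\qquad \delta=K_t|e|. \tag{12}
$$

Here $-\gamma_{it}$ is the $w_i$-derivative at an intermediate point $\tilde w$, and $\Pi_t=\eta\sum_i\gamma_{it}w_i$. The term $\nu_t\omega$ comes from $\omega'=(1-\eta\lambda_t)^2\omega$. The coefficients $\gamma_{it},\nu_t,K_t$ are bounded above and away from zero, and $K_t\le K$.

We have $\|(\gamma_{it})_i\|\le(\|H\|+2\Lambda)/\|\tilde w\|$ and $\tilde w\ge(1-\eta\Lambda)w\ge\frac56w$. Condition (5) therefore gives

$$K\Pi_t\le\tfrac12,\qquad K\Pi\le\tfrac12,\qquad p_i\le\tfrac13.$$

Extend $A$ and $F$ by setting $\omega'=\theta\omega$ and adding $a\nu\omega$ to $e'$, where $\nu>0$ is the equilibrium value of $\nu_t$. The derivations of (9) and (11) are unchanged. We use three consequences of (12) on $\Omega$.

**Negative residuals.** If $e_t\le0$, put $Z_t=(x_t,-e_t)\ge0$. Then

$$
Z_{t+1}=M_tZ_t-(0,a\nu_t\omega_t),\qquad \exp(-C\epsilon_t)M\le M_t\le\exp(C\epsilon_t)M, \tag{13}
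$$

where $\epsilon_t=|X_t|+(v_t-s^2)_+$ and

$$M(x,n)=\Big((k_ix_i+\eta Kw_{*i}n)_i,\ a(1-K\Pi)n+a\sum_i\gamma_ip_ix_i\Big).$$

The comparison holds because the nonzero entries of $M_t$ are bounded away from zero and differ from those of $M$ by $O(\epsilon_t)$. The nonnegative irreducible matrix $M$ has the positive eigenvector $\big((\eta Kw_{*i}/(z_--k_i))_i,1\big)$ with eigenvalue $z_-$. By Perron–Frobenius, $\ell M=z_-\ell$ for a positive row vector $\ell$. The last row of (13) gives

$$
c|Z_t|-C\omega_t\le-e_{t+1}\le C|Z_t|-c\omega_t. \tag{14}
$$

**Summability.** The recursions for $x,\omega,v$ are stable filters. On any time interval,

$$
\sum_t(|X_t|+v_{t-1}+v_t)\le C\Big(1+\sum_t|e_t|\Big). \tag{15}
$$

By (2), all partial sums of $e_t$ are bounded. The right side is therefore uniformly bounded on intervals where $e_t$ keeps one sign.

**The floor.** Equation (12) gives $|x_t|+|e_t|\le C|x_{t+1}|$, so a small $x_t$ forces the recent residuals to be small. Fix $N_0\ge1$ with $9\Lambda^2b^{N_0}<s^2/2$. Call a time *settled* if the trajectory has spent $N_0$ steps in $\Omega$. At settled times, the floor is active whenever $|x_t|+|e_t|$ is below a fixed constant.

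**Lemma 3.** *Every trajectory enters $\Omega$ or satisfies $\delta_t=O(\bar k^t)$. If $\omega_0>0$ and $\theta>\bar k$, it enters $\Omega$.*

*Proof.* The distance from $w_i$ to $[y_i/(h_i+\Lambda),w_{*i}]$ decays geometrically, as does $\omega$. Thus the trajectory is bounded, and eventually $w_i>y_i/(h_i+2\Lambda)$. The recursion for $x_i$ in (12) holds everywhere. If all $x_i$ then become nonnegative, they remain so, and $\mu$ and $v$ eventually satisfy their upper bounds strictly. Otherwise the argument of Lemma 1 gives $\delta_t=O(\bar k^t)$.

In the latter case, $e_t=O(\bar k^t)$ and $x_t=O(t\bar k^t)$. If $\omega_0>0$, then $\omega_t\asymp\theta^t$. For $\theta>\bar k$ this gives $r_{t+1}-r_t\asymp\theta^t$, which contradicts (2). □

**Lemma 4.** *For trajectories in $\Omega$ with $\omega=0$, the sums in (15) over all times are uniformly bounded. If also $K>K_-$ and $X_0\ne0$, then $e_t<0$ at some time. For $K>K_-$, every nonzero orbit of $F$ with $\omega=0$ and $x\ge0$ reaches $e<0$ or is unbounded.*

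*Proof.* By (14), a nonpositive residual stays nonpositive. There are at most two sign intervals, which proves the first claim and gives convergence to the fixed point.

Suppose $K>K_-$, $X_0\ne0$, and $e_t\ge0$ for all $t$. Then $x_t\ne0$ for $t\ge1$, and $\mu_t$ increases to $r_*$. Hence

$$e_t\ge a(r_t-r_*)=(a+o(1))\,\gamma\cdot x_t.$$

The positive quantity $W_t=\sum_i\gamma_ix_{i,t}/p_i$ therefore satisfies

$$
W_{t+1}-W_t\ge\Big(aK\sum_i\frac{\pi_i}{p_i}-1-o(1)\Big)\gamma\cdot x_t.
$$

This is eventually positive, since $aK\sum_i\pi_i/p_i\ge K/K_->1$. That contradicts $W_t\to0$.

For a bounded orbit of $F$ with $e_t\ge0$, the quantity $m_t$ is nondecreasing and bounded. Then $X_t\to0$ and $m_t\le0$, so the same contradiction applies. □

### A.4 Accumulation and convergence

*Proof of Theorem 2(a, b).* If $S_\infty<\infty$, the recursion for $x$ gives convergence. By Lemma 3, we may assume that the trajectory is in $\Omega$.

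For (a), compare it from time $t$ onward with the trajectory obtained by setting $\omega_t=0$. After $j$ steps the states differ by at most $C^j\omega_t$, and $\omega_t=O(\theta^t)$. For a small fixed $c$, these differences have bounded sum over $j\le ct$. Lemma 4 then bounds the surcharge on $[t,(1+c)t]$ by a constant. This proves (a).

For (b), Lemma 4 covers $\omega_0=0$. If $K<K_-$, part (a) and (15) show that the trajectory comes arbitrarily close to the fixed point. Theorem 1 then gives geometric convergence.

Suppose $K>K_+$, so $z_->\theta$. We claim that for a large constant $J$ and all large $t$, the property

$$e_t\le0,\qquad \ell Z_t\ge J\omega_t$$

passes from $t$ to $t+1$. Inequality (14) gives $e_{t+1}\le0$. If $|Z_t|$ is below a small constant, the floor is active and (13) gives

$$\ell Z_{t+1}\ge\tfrac12(z_-+\theta)\ell Z_t-C\omega_t\ge J\theta\omega_t\ge J\omega_{t+1}.$$

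Otherwise $|x_{t+1}|\ge c$, and the claim follows from $\omega_t\to0$.

Thus either $e_t\le0$ eventually, or $(-e_t)_+\le C\omega_t$ eventually. In each case the positive or the negative part of $e_t$ is summable. Its partial sums are bounded, so both parts are summable and $S_\infty<\infty$. □

### A.5 The burst cycle

*Proof of Theorem 2(c).* Here $\bar k<z_-<\theta$.

**Step 1: Upward crossings have positive escape function.** Put $\Delta(X)=\nu\omega-\sum_i\gamma_ip_ix_i$ and

$$\mathcal U=\{X:\ x\ge0,\ \omega=1,\ e\le0\le e(FX)\}.$$

On $\mathcal U$ we have $\Delta(X)\ge(1-K\Pi)|e|\ge|e|/2$. Since every $\gamma_i>0$, this set is compact. Moreover,

$$
\Delta(FX)=\theta\Delta(X)+\sum_i\gamma_ip_i(\theta-k_i)x_i-K|e|\sum_i\pi_ip_i>0.
$$

Indeed, the subtracted term is at most $|e|/6\le\Delta(X)/3$, while $\theta>2/3$, and $x$ and $\Delta(X)$ cannot both vanish.

For any $Y$ with $x(Y)\ge0$, we have $\Delta(AY)\ge\theta\Delta(Y)$ and $e(AY)=a(e(Y)+\Delta(Y))$. Hence $e(A^jFX)>0$ for all $j\ge1$, and $\chi_z(FX)>0$.

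For each $z\in(z_1,z_+)$, we can therefore choose $\kappa$ so that $V\circ F\ge c$ on $\mathcal U$. Fix one such $z$, with its function $V$ and radius $\rho$.

**Step 2: Bursts end.** By Lemma 4, continuity, and compactness, there are $N_1,c_1>0$ with the following property. Every state in $\Omega$ with $\omega\le c_1$ and $|X|\ge\rho$ reaches $e\le-c_1$ within $N_1$ steps.

**Step 3: Descent.** Call $t$ a *starting time* if it is settled, $e_t\le0$, and $0<\omega_t\le\omega_\dagger$. Here $\omega_\dagger\le c_1$ is a sufficiently small constant, independent of the trajectory.

While the residual stays nonpositive, (15) bounds the sums of $\epsilon_n$ and $\delta_n$. Applying $\ell$ to (13) and using $z_-<\theta$ gives

$$
\omega_{t+j}\asymp\theta^j\omega_t,\qquad cz_-^j|Z_t|-C\omega_{t+j}\le|Z_{t+j}|\le Cz_-^j.
$$

By (14), the phase can continue only if $\omega\le C|Z|$. It therefore has a last time $\tau$, at which $|Z_\tau|\le C\omega_\tau$. If $e_t\le-c_1$, then $\tau>t$, and the estimates at $\tau-1$ and $\tau$ give

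$$
\omega_\tau\asymp z_-^{\tau-t}. \tag{16}
$$

**Step 4: Ascent.** The floor is active at time $\tau$, and $X_\tau/\omega_\tau$ is bounded. As $\omega_\dagger\to0$, uniformly,

$$X_{\tau+1}/\omega_\tau=F(X_\tau/\omega_\tau)+o(1).$$

Since $e_{\tau+1}>0$, all limit points of $X_\tau/\omega_\tau$ belong to $\mathcal U$. Step 1 gives $V(X_{\tau+1})\ge c\omega_\tau$ for small $\omega_\dagger$.

By (11), there is a first time $u>\tau$ with $|X_u|>\rho$. For $\tau<n<u$, the same inequality gives

$$|X_n|\le CV(X_{n+1})\le Cz^{n-u}.$$

Step 2 supplies a new starting time in $[u,u+N_1]$ with residual at most $-c_1$.

One starting time thus generates an infinite sequence $t_j$ with $\delta_{t_j}\ge c$. The descent and ascent bounds prove the second inequality in (7). We have $|x_{t_j+1}|\ge c$, whereas $x_\tau\to0$ along the crossing times. Hence $w_t$ does not converge.

**Step 5: Timing.** We claim that along these cycles

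$$
u-\tau=(1+o(1))\frac{\log(1/\omega_\tau)}{\log z_+}. \tag{17}
$$

For the upper bound, repeat Step 4 with any $\tilde z\in(z_1,z_+)$ and its radius $\tilde\rho\le\rho$. Late cycles exceed this radius within $\log(1/\omega_\tau)/\log\tilde z+O(1)$ steps. Inequality (11) for the original $V$ shows that exceeding $\rho$ takes boundedly many further steps.

For the lower bound, take any $\tilde z>z_+$. Lemmas 1 and 2, applied on $\omega=0$, give $N$ such that

$$|X_{n+N}|\le\tilde z^N|X_n|+C\omega_n$$

while $|X_n|$ is below a fixed small radius. Until that radius is reached, $|X_{\tau+j}|\le C\tilde z^j\omega_\tau$. Letting $\tilde z\to z_+$ in both bounds proves (17).

Part (a) gives $\log\omega_\tau=\tau\log\theta+O(\log\tau)$. Substitution in (16) and (17) yields

$$
\frac{t_j}{\tau}\to1-\frac{\log\theta}{\log z_-},\qquad \frac{t_{j+1}}\tau\to1-\frac{\log\theta}{\log z_+}.
$$

This proves (7). There are $\Theta(\log T)$ bursts before time $T$, so part (a) gives $S_T=\Theta(\log T)$.

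**Step 6: Initialization.** By Lemma 3, a trajectory with $\omega_0>0$ has a starting time unless its residual is eventually positive.

The trajectory from the zero vector has $\omega=0$ and $x_i>0$ at all times. It eventually satisfies the bounds on $w_i$ and the upper bounds on $\mu,v$ strictly. Lemma 4, applied $N_0$ steps later, gives a settled time with $e_t<0$. The map (1) is continuous, so this is a starting time for every sufficiently small initialization with $\omega_0>0$. □

### A.6 Small noise

*Proof of Theorem 3.* Now $\omega=0$. For each realized $\lambda_t$, the noiseless parameter step is a uniform contraction that preserves the box defining $\Omega$. Thus $w_t$ eventually stays within $O(\sigma)$ of that box, and $\mu,v$ eventually satisfy their bounds.

Project $w_t$ onto the box. The resulting states lie in $\Omega$ and follow the noiseless map up to an error $O(\sigma)$ per step. Their surcharges differ from the true ones by $O(\sigma)$. Write $X_t$ for their coordinates, computed with the noiseless ratio.

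**Below the threshold.** Lemma 4 gives uniform entry into any neighborhood of the fixed point. With Theorem 1, it shows that some iterate of the noiseless map halves the distance to the fixed point on all of $\Omega$. The noisy state therefore eventually stays within $O(\sigma)$ of it, and $\delta_t=O(\sigma)$.

The true residual equals a quantity determined by the past, plus

$$-\frac{a\sigma\,w_*\cdot\xi_t}{R(R+\varepsilon)}+O(\sigma^2).$$

Since $w_*\cdot\xi_t$ is not constant, the conditional mean of $\delta_t$ is at least $c\sigma$. The strong law for bounded martingale differences gives the lower bound.

**Upper bound above the threshold.** Over $c\log(1/\sigma)$ steps, the Lipschitz bound keeps the noisy and noiseless states within $\sqrt\sigma$. By Lemma 4, each block of this length has bounded total surcharge.

**Lower bound above the threshold.** Fix $V$ from A.2, a small $\rho$, and a large $J$. We show that, given any past, the trajectory reaches $|X|>\rho$ within $C\log(1/\sigma)$ steps with probability at least $c$. Unless this has already happened, the floor becomes active after boundedly many steps and remains so until it happens.

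*Reaching the noise scale.* In the annulus $J\sigma\le|X|\le\rho$, the projected states have $x\ge0$ and follow $F$ with arbitrarily small relative error. By the last assertion of Lemma 4 and compactness, within boundedly many steps the norm doubles or the residual becomes negative. In the second case, (14) keeps it negative, and $\ell Z$ decreases geometrically. The trajectory therefore leaves the annulus within $C\log(1/\sigma)$ steps. It remains to treat $|X|\le J\sigma$.

*Starting a burst.* Let $Y$ denote the unprojected coordinates divided by $\sigma$. A step with noise value $\xi$ is a noiseless step with target $y-\sigma\xi$. Uniformly on bounded sets, it converges as $\sigma\to0$ to

$$Y\mapsto Y^\xi+F(Y-Y^\xi).$$

Here $Y^\xi$ is the first-order displacement of the fixed point. It is linear in $\xi$, with

$$x=(H+\lambda_0I)^{-1}\xi,\qquad m=-\frac{\lambda_0\varepsilon\,w_*\cdot x}{R(R+\varepsilon)^2}.$$

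Put $\psi=\chi_{z_+}$. Equation (10) gives $\psi(Y^\xi)>0$ for $\xi>0$. The noise support lies in no affine hyperplane, so it contains points $\xi^0,\xi^1$ with $\psi(Y^{\xi^0}-Y^{\xi^1})>0$.

Applying the inequality for $V\circ F$ to $FU=z_+U$ gives $V(U)>0$. Thus $\chi_z(U)>0$ for every $z\in(z_1,z_+)$, and $\psi(U)\ge0$. By (9), $\psi(FY)\ge z_+\psi(Y)$, with equality when $e\ge0$. Lemma 1 now gives two facts.

1. Every orbit of $F$ has $\liminf_n\psi(F^nY)\ge0$. It either tends to zero or eventually has $\psi(F^nY)=\alpha z_+^n\psi(U)$.
2. If $\psi(Y)>0$, then the orbit is of the second type with $\alpha>0$. Hence $V(F^nY)\to\infty$.

Hold the noise at $\xi^0$ until $\psi(Y-Y^{\xi^1})>0$, which occurs by the first fact. Then hold it at $\xi^1$. By the second fact, $V(Y)$ eventually exceeds any prescribed constant.

By compactness, finitely many such noise sequences handle all initial $Y$ in the bounded set under consideration. They still work for nearby noise values and for small $\sigma$. Thus, for any fixed $J'$, the trajectory reaches $V(X)\ge J'\sigma$ in boundedly many steps with probability bounded below independently of $\sigma$.

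For large $J'$, inequality (11) then gives, whatever the later noise,

$$V(X')\ge zV(X)-C\sigma\ge\tfrac12(1+z)V(X)$$

until $|X|>\rho$. This takes at most $C\log(1/\sigma)$ steps.

*Counting bursts.* Apply the martingale strong law to consecutive blocks of length $C\log(1/\sigma)$. Almost surely, the times with $|X_t|>\rho$ have lower density at least $c/\log(1/\sigma)$. Including the $O(\sigma)$ errors in (15) gives

$$\sum_{t<T}|X_t|\le C(S_T+\sigma T)+O(1).$$

Hence $\liminf S_T/T\ge c/\log(1/\sigma)-C\sigma$, which proves the lower bound for small $\sigma$. □
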